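\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\bbR}{\mathbb R}
\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\calA}{\mathcal A}
\newcommand{\calD}{\mathcal D}
\newcommand{\calP}{\mathcal P}
\newcommand{\calS}{\mathcal S}
\newcommand{\calT}{\mathcal T}
\newcommand{\calW}{\mathcal W}
\newcommand{\rmd}{{\rm d}}
\newcommand{\eps}{\varepsilon}

\title{A Sharp Threshold for Well-Posedness\\ of Sliced Optimal Transport Control}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
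Sliced optimal transport control moves a population toward a target law by matching one-dimensional projections. Its implementation with sorted samples and random directions is meant to approximate a deterministic averaged flow. We determine, in terms of two exponents, when this is guaranteed. Let the initial density lie in $L^p(\bbR^n)$, $n\ge2$, and have finite second moment. Let the projected distribution functions of the target satisfy $F'\ge\kappa\min\{F,1-F\}^\alpha$ with $0\le\alpha<1$, a condition that forces compact support. We prove that the averaged flow is unique for all such data if and only if
\[
n(1-1/p)(1-\alpha)\ge1 .
\]
In this range, the particle controller with exact target quantiles converges to the flow. For every pair of exponents outside it, we construct a dense set of endpoint laws for which the flow is not unique and the controller stays random. As the sampling period tends to zero and then the number of particles tends to infinity, the controlled law approaches each of two separated sets with probability bounded below. The targets in these examples are absolutely continuous and have connected support. For $\alpha$ close enough to one, the initial density can have any prescribed finite number of continuous derivatives.
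\end{abstract}

\noindent\textbf{Keywords:} Sliced Wasserstein flow, distribution steering, nonuniqueness, mean-field limit, isoperimetric inequality

\section{Introduction}

In distribution steering, a feedback law is used to bring the probability law of a state to a prescribed target. Sliced optimal transport makes such a feedback cheap to evaluate. One projects the population onto a direction, sorts it, and moves each particle toward the target quantile of the same rank. The procedure goes back to iterative distribution transfer \cite{Pitie}. Its average over directions is the sliced Wasserstein flow \cite{Bonnotte,Liutkus}.

Ito and Dong \cite{ItoDong} turned this procedure into a finite-horizon controller. They showed that the controller with random directions converges to the averaged flow, assuming that a Lagrangian flow exists and that the feedback is stable along it. Without some form of stability, it is unclear whether the endpoint laws determine the closed loop, or whether two runs with very many particles give the same answer.

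The strongest published uniqueness result that we know of is due to Cozzi and Santambrogio \cite{CS26}. They measure the thinness of the target by an exponent $\alpha$ in an isoperimetric inequality for half-spaces. They prove that the velocity generated by a density in $L^p(\bbR^n)$ is Lipschitz in two cases: $\alpha=0$ with $p>n/(n-1)$, and $p=\infty$ with $\alpha<(n-1)/n$. In the second case they deduce uniqueness among bounded solutions. It is natural to ask whether these restrictions come from the proof or from the dynamics. A non-Lipschitz velocity does not settle this. In one dimension, for example, ranks are conserved, and the flow from a density is unique however rough the velocity is.

We show that the restrictions come from the dynamics. Both cases are governed by the number $n(1-1/p)(1-\alpha)$. Theorem~\ref{thm:positive} gives uniqueness and convergence of the particle controller when this number is at least one. Our main result, Theorem~\ref{thm:negative}, shows that both conclusions fail on a dense set of data whenever it is less than one and $n\ge2$. For these data, the sampled positions of a bounded number of particles can decide the evolution of a fixed fraction of the population, however large the population is. The examples are specially constructed. We do not claim that every pair of laws below the threshold is ill posed.

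Much of the literature concerns a different question, the approach to the target. Convergence to an isotropic Gaussian is proved in \cite{CS25}, randomized schemes are studied in \cite{Li,Thurin}, and stable spurious equilibria are constructed in \cite{ChoiSeo}. Our proof of uniqueness follows the log-Lipschitz method of Yudovich and Loeper \cite{Yudovich,Loeper}. Its passage from spatial regularity to stability is a dual form of \cite[Lemma~3.1]{CS26}, and a related duality appears in \cite{ChoiSeo}. Nonuniqueness caused by infinitely many stages that accumulate at the initial time is known for linear transport \cite{Depauw}, as is the selection of different solutions by different truncations \cite{DLG}. There the velocity can be prescribed freely. Here it must be generated by the law itself and a fixed target.

Section~\ref{sec:prelim} defines the flow and the particle controller. Section~\ref{sec:positive} treats the well-posed range, and Section~\ref{sec:negative} constructs the examples below the threshold. The main steps are proved in the text, and supporting estimates are proved in the appendices.

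\section{Preliminaries and Problem Formulation}\label{sec:prelim}

\subsection{Sliced feedback in terms of ranks}

Throughout, $n\ge2$ and $\sigma$ is the uniform probability measure on the sphere $\calS^{n-1}$. The space $\calP_2(\bbR^n)$ of laws with finite second moment carries the Wasserstein distance $W_2$. We use the target condition of \cite[Eq.~(4.6)]{CS26}, for all exponents below one.

\begin{definition}[\bf Target class]
Let $0\le\alpha<1$. A law $\rho_1$ belongs to $\calT_\alpha$ if there is $\kappa>0$ such that, for almost every $\theta$, the distribution function $F_\theta(s):=\rho_1\{x\mid\theta^\top x\le s\}$ is absolutely continuous and
\[
F_\theta'\ge\kappa\min\{F_\theta,1-F_\theta\}^\alpha
\quad\text{almost everywhere on }\{0<F_\theta<1\}.
\]
\end{definition}

Set $\beta:=1-\alpha$ and $q_\theta(u):=F_\theta^{-1}(1-u)$. Integrating the defining inequality shows that $q_\theta$ extends continuously to $[0,1]$, with
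\begin{equation}\label{eq:quantile}
|q_\theta(u)-q_\theta(u')|\le\frac1{\kappa\beta}\Big(|u^\beta-u'^\beta|+|(1-u)^\beta-(1-u')^\beta|\Big).
\end{equation}
In particular, $\rho_1$ has compact support. By the relative isoperimetric inequality, a density that lies between two positive constants on a bounded connected Lipschitz domain, and vanishes outside it, belongs to $\calT_{(n-1)/n}$.

We say that $z$ is \emph{above} $x$ in direction $\theta$ if $\theta^\top z>\theta^\top x$. For a probability measure $\mu$, define the \emph{rank} of $x$ and the averaged quantile field by
\[
U_\theta^\mu(x):=\mu\{z\mid\theta^\top z>\theta^\top x\}+\tfrac12\mu\{z\mid\theta^\top z=\theta^\top x\},
\qquad
w[\mu](x):=\int q_\theta\big(U^\mu_\theta(x)\big)\,\theta\,\sigma(\rmd\theta).
\]
When $\mu$ has a density, $q_\theta(U_\theta^\mu(x))$ is the image of $\theta^\top x$ under the projected optimal transport map. For every $\mu$, the field $w[\mu]$ is bounded by a constant depending only on $\rho_1$, and
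\begin{equation}\label{eq:monotone}
\big(w[\mu](x)-w[\mu](y)\big)^\top(x-y)\ge0 .
\end{equation}

Fix a continuous gain $\lambda:[0,1)\to(0,\infty)$ with $\int_0^1\lambda=\infty$, such as $\lambda(t)=(1-t)^{-1}$. An \emph{averaged sliced flow} from $\rho_0$ is a narrowly continuous curve of probability measures $(\rho_t)_{0\le t<1}$ that starts at $\rho_0$ and solves
\begin{equation}\label{eq:flow}
\partial_t\rho_t+\nabla\cdot\Big(\lambda(t)\big(w[\rho_t](x)-x/n\big)\rho_t\Big)=0
\end{equation}
in the sense of distributions. This is the single integrator under the averaged feedback of \cite{ItoDong}.

The \emph{particle controller} starts from $N$ independent samples $x_0^i$ of $\rho_0$. With sampling period $h$ and independent directions $\theta_l\sim\sigma$, it sets
\begin{equation}\label{eq:controller}
x_{l+1}^i=x_l^i+h\lambda(lh)\Big(q_{\theta_l}\big(U^{\mu_l}_{\theta_l}(x_l^i)\big)-\theta_l^\top x_l^i\Big)\theta_l,
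\qquad \mu_l:=\frac1N\sum_{i=1}^N\delta_{x_l^i}.
\end{equation}
We write $\rho_t^{N,h}:=\mu_{\lfloor t/h\rfloor}$. If $h\lambda(lh)<1$, a step multiplies the distance between two particles by at least $1-h\lambda(lh)$. Thus distinct particles remain distinct.

\subsection{The reduced flow}

Let $\Lambda(t):=\int_0^t\lambda$. Ranks are invariant under translations and dilations. The substitution $z={\rm e}^{\Lambda(t)/n}x$, $\tau=n({\rm e}^{\Lambda(t)/n}-1)$ therefore turns \eqref{eq:flow} into
\begin{equation}\label{eq:reduced}
\partial_\tau\mu_\tau+\nabla\cdot\big(w[\mu_\tau]\mu_\tau\big)=0,\qquad\tau\ge0 .
\end{equation}
Its particle version is
\begin{equation}\label{eq:particles}
\dot z^i=w\Big[\frac1N\sum_{j=1}^N\delta_{z^j}\Big](z^i),\qquad i=1,\dots,N.
\end{equation}

\begin{lemma}[\bf Expansion and compactness]\label{lem:basic}
Let $\rho_1\in\calT_\alpha$.
\begin{enumerate}
\item Every solution of \eqref{eq:reduced} is the law of a random integral curve of $w[\mu_\tau]$. If $\mu_0$ has a density, then so does $\mu_\tau$, and $\|\mu_\tau\|_{L^p}\le\|\mu_0\|_{L^p}$ for every $p$.
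\item From distinct initial points, \eqref{eq:particles} has a global solution. Along every solution the points stay distinct, and their empirical law solves \eqref{eq:reduced}.
\item Suppose that the initial laws of a sequence of solutions of \eqref{eq:reduced} converge in $W_2$ to a density $\rho_0$. Then a subsequence converges in $W_2$, locally uniformly in time, to a solution from $\rho_0$.
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:basic}.
\end{proof}

\subsection{Problem formulation}

By Lemma~\ref{lem:basic}, an averaged sliced flow exists from every density in $\calP_2(\bbR^n)$.

\begin{problem}\label{prob}
For which $p\in[1,\infty]$ and $\alpha\in[0,1)$ is the averaged sliced flow unique for all $\rho_0\in\calP_2(\bbR^n)\cap L^p$ and $\rho_1\in\calT_\alpha$? For which exponents does the particle controller always have a deterministic limit?
\end{problem}

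\section{Well-Posedness at and above the Threshold}\label{sec:positive}

\begin{theorem}[\bf Uniqueness and deterministic limit]\label{thm:positive}
Suppose that $n(1-1/p)(1-\alpha)\ge1$, $\rho_0\in\calP_2(\bbR^n)\cap L^p$, and $\rho_1\in\calT_\alpha$. Then there is exactly one averaged sliced flow from $\rho_0$, and it is transported by unique characteristics. For every $t\in[0,1)$, we have $W_2(\rho_t^{N,h},\rho_t)\to0$ in probability as $(N,h)\to(\infty,0)$.
\end{theorem}

\subsection{Estimates for the sliced field}

The first estimate comes from expressing a power of the mass of a half-space through the probability that a Poisson process meets it.

\begin{lemma}[\bf Half-space estimate]\label{lem:poisson}
Let $\mu$ be a probability measure, $0<\beta\le1$, and $H_\theta(x):=\mu\{z\mid\theta^\top z>\theta^\top x\}$. For $\delta=\|x-y\|>0$,
\[
\int\big|H_\theta(x)^\beta-H_\theta(y)^\beta\big|\,\sigma(\rmd\theta)
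\le n\delta\int_{n\delta}^\infty\frac{\mu(B(x,r))^\beta+\mu(B(y,r))^\beta}{r^2}\,\rmd r .
\]
\end{lemma}

\begin{proof}
Let $\Xi$ be a Poisson process with intensity $a\mu$, where $a>0$. Set $R_x:=\operatorname{dist}(x,\Xi)$ and
\[
C_x:=\{\theta\in\bbR^n\mid \|\theta\|\le1,\ \theta^\top(z-x)\le0\text{ for all }z\in\Xi\}.
\]
This set is convex, and $\bbP(\theta\in C_x)={\rm e}^{-aH_\theta(x)}$ for a unit vector $\theta$. If such a vector lies in $C_x\setminus C_y$, then $-\delta<\theta^\top(z-x)\le0$ for some $z\in\Xi$. Hence the segment $[0,\theta]$ lies within distance $\delta/R_x$ of $\partial C_x$.

The inner parallel sets of $C_x$ are convex subsets of the unit ball, so their surface area is at most $n$ times the volume of that ball. By the coarea formula, $\sigma(C_x\setminus C_y)\le\min\{1,n\delta/R_x\}$. Therefore
\[
\bbE\,\sigma(C_x\setminus C_y)\le n\delta\int_{n\delta}^\infty\frac{\bbP(R_x\le r)}{r^2}\,\rmd r
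=n\delta\int_{n\delta}^\infty\frac{1-{\rm e}^{-a\mu(B(x,r))}}{r^2}\,\rmd r .
\]
Adding the same bound with $x$ and $y$ exchanged bounds $\int|{\rm e}^{-aH_\theta(x)}-{\rm e}^{-aH_\theta(y)}|\,\sigma(\rmd\theta)$. For $\beta<1$, integrate in $a$ and use $u^\beta=c_\beta\int_0^\infty(1-{\rm e}^{-au})a^{-1-\beta}\rmd a$. The case $\beta=1$ follows by letting $\beta\nearrow1$.
\end{proof}

Set $\omega(r):=r\log({\rm e}+1/r)$. This function is increasing and concave. It satisfies $\frac12r\omega(r)\le\omega(r^2)\le2r\omega(r)$ and $\int_0^1\rmd r/\omega(r)=\infty$.

\begin{lemma}[\bf Regularity and stability]\label{lem:stability}
Suppose that $n(1-1/p)\beta\ge1$, $\rho_1\in\calT_\alpha$, and $\mu\in\calP_2(\bbR^n)\cap L^p$. Then
\[
\|w[\mu](x)-w[\mu](y)\|\le C\omega(\|x-y\|).
\]
Moreover, let $X\sim\mu$ and let $Y$ be square integrable. Let $(Y_\theta)$ be a jointly measurable family such that, for almost every $\theta$, $Y_\theta$ has distribution function $F_\theta$ and is optimally coupled with $\theta^\top Y$. Then
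\begin{equation}\label{eq:stability}
\Big\|\int Y_\theta\,\theta\,\sigma(\rmd\theta)-w[\mu](X)\Big\|_{L^2}\le C\omega\big(\|Y-X\|_{L^2}\big).
\end{equation}
The constant depends only on $n,p,\alpha,\kappa$ and an upper bound for $\|\mu\|_{L^p}$. If $n(1-1/p)\beta>1$, both estimates hold with $\omega(r)$ replaced by $r$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:stability}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:positive}}

By Lemmas~\ref{lem:basic} and~\ref{lem:stability}, the velocity of every solution of \eqref{eq:reduced} from $\rho_0$ has modulus of continuity $C\omega$. By Osgood's criterion its characteristics are unique, and so they transport the solution. Represent two solutions by characteristics $Z_\tau,Z_\tau'$ with the same random initial point. By \eqref{eq:stability}, the distance $\delta(\tau):=\|Z_\tau-Z'_\tau\|_{L^2}$ satisfies $\delta(\tau)\le C\int_0^\tau\omega(\delta)$. Hence $\delta=0$.

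We return to the original variables and fix $t<1$. Since $W_2(\mu_0,\rho_0)\to0$ in probability, we may condition on initial samples along which this distance tends to zero. On an auxiliary probability space, couple $X_0\sim\rho_0$ and $Y_0\sim\mu_0$ optimally, and let $\Upsilon$ be an independent uniform variable on $(-\frac12,\frac12)$. Let $X_s$ follow the characteristics of \eqref{eq:flow}, and let $Y_l$ follow \eqref{eq:controller}. Up to time $t$, both are bounded in $L^2$ and have increments of size $O(h)$ per step.

Write $b(Y):=w[\operatorname{Law}(Y)](Y)-Y/n$ and $\delta_l:=\|Y_l-X_{lh}\|_{L^2}$, with laws and norms taken on the auxiliary space. For almost every $\theta$, the variable $q_\theta(U^{\mu_l}_\theta(Y_l)+\Upsilon/N)$ is admissible in Lemma~\ref{lem:stability}. By \eqref{eq:quantile}, it differs from $q_\theta(U^{\mu_l}_\theta(Y_l))$ by at most $CN^{-\beta}$. Thus
\[
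\|b(Y_l)-b(X_{lh})\|_{L^2}\le C\omega(\delta_l)+CN^{-\beta}.
\]
By \eqref{eq:stability} and continuity of $\lambda$, we also have $X_{(l+1)h}-X_{lh}=h\lambda(lh)b(X_{lh})+o(h)$ in $L^2$, uniformly in $l$. The mean of $Y_{l+1}-Y_l$ over $\theta_l$ is $h\lambda(lh)b(Y_l)$. Expanding $\delta_{l+1}^2$ and using Jensen's inequality gives
\[
\bbE\delta_{l+1}^2\le\bbE\delta_l^2+Ch\,\omega(\bbE\delta_l^2)+h\,o(1).
\]
Therefore $\bbE\delta_l^2\le y(lh)$, where $\dot y=C\omega(y)$ and $y(0)=o(1)$. Osgood's criterion gives $y(t)\to0$. \qed

\begin{remark}
Under the hypotheses of Theorem~\ref{thm:positive}, the existence assumption \cite[Assumption~1]{ItoDong} holds. If the inequality is strict, the Lipschitz form of \eqref{eq:stability} also gives the stability assumption \cite[Assumption~2]{ItoDong}.
\end{remark}

\section{Nonuniqueness and Randomness below the Threshold}\label{sec:negative}

\begin{theorem}[\bf Nonuniqueness and persistent randomness]\label{thm:negative}
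Let $n\ge2$, $p\in[1,\infty]$, and $\alpha\in[0,1)$ satisfy $n(1-1/p)(1-\alpha)<1$. There is a dense set of pairs $(\rho_0,\rho_1)$ in $\calP_2(\bbR^n)^2$ with the following properties.
\begin{enumerate}
\item The initial law has a compactly supported density in $L^p$. The target belongs to $\calT_\alpha$, is absolutely continuous, and has connected support.
\item There are $t_*\in(0,1)$ and disjoint nonempty compact sets $\calA_0,\calA_1\subset\calP_2(\bbR^n)$, each element of which is the value at $t_*$ of an averaged sliced flow from $\rho_0$.
\item There is $c>0$ such that, for $b\in\{0,1\}$ and every $\delta>0$,
\[
\liminf_{N\to\infty}\ \liminf_{h\searrow0}\ \bbP\Big(\inf_{\mu\in\calA_b}W_2\big(\rho_{t_*}^{N,h},\mu\big)<\delta\Big)\ge c .
\]
\end{enumerate}
If $(n+j)(1-\alpha)<1$ for an integer $j\ge0$, the initial densities can be taken in $C^j(\bbR^n)$.
\end{theorem}

By Lemma~\ref{lem:basic}, all these flows remain in $L^p$. The two theorems answer Problem~\ref{prob}.

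\begin{corollary}[\bf Sharp threshold]
For $n\ge2$, $p\in[1,\infty]$, and $\alpha\in[0,1)$, the following are equivalent.
\begin{enumerate}
\item $n(1-1/p)(1-\alpha)\ge1$.
\item The averaged sliced flow is unique for all $\rho_0\in\calP_2(\bbR^n)\cap L^p$ and $\rho_1\in\calT_\alpha$.
\item For all such data and all $t<1$, the law $\rho_t^{N,h}$ converges in $W_2$, in probability, to a deterministic law as $(N,h)\to(\infty,0)$.
\end{enumerate}
\end{corollary}

The initial law in the construction contains infinitely many \emph{levels}, which become lighter as their index $k$ grows. Left alone, level $k$ overtakes level $k-1$ in certain directions by the time $10^{-k}$. We then say that it \emph{fires}. Firing changes the ranks in level $k-1$ and prevents that level from firing. So a level fires when the next lighter one does not. There is no lightest level, and either the even levels or the odd levels may fire.

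The difficulty is integrability. To approach the threshold, the mass must grow by an arbitrarily large factor from one level to the next, while the time scale grows by a fixed factor. A light level must therefore control a much heavier one. We split the heavier level into many clusters and let the light level overtake each cluster in a different direction.

\subsection{A chain of gates}

Let $s:=n(1-1/p)$, or $s:=n+j$ for the last assertion of the theorem. Since $s\beta<1$, we can fix an integer $R$ with
\begin{equation}\label{eq:R}
R^\beta\ge100,\qquad R^{1-s\beta}>10^s .
\end{equation}
We then choose, in this order, small numbers $\varphi,\eps,\eta$ and large numbers $V,k_0$. In this section and Appendix~\ref{app:negative}, the constants in $O(\cdot)$ depend only on $R$ and $\beta$. Constants denoted by $C$ may also depend on $\varphi$, but not on later parameters, on the level, or on $N$. For integers $k$, set
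\begin{gather*}
M:=4R,\qquad L:=\varphi^{-3/2},\qquad m_k:=R^{-k},\qquad S_k:=\sum_{l\ge k}Mm_l,\\
\tau_k:=10^{-k},\qquad v_k:=Vm_k^\beta,\qquad r_k:=v_k\tau_k,\qquad \ell_k(\tau):=Lv_k(\tau_k+\tau).
\end{gather*}
Note that $R^{-\beta}/10\le\ell_{k+1}/\ell_k\le R^{-\beta}$ at all times.

The following vectors lie in the first coordinate plane of $\bbR^n$:
\[
a_k:=(1,2),\quad e_k:=(2,-1)\quad(k\text{ even}),\qquad
a_k:=(2,1),\quad e_k:=(-1,2)\quad(k\text{ odd}).
\]
Level $k$ consists of $M$ \emph{clusters} $(k,i)$, $1\le i\le M$, each of nominal mass $m_k$. Their centers lie on an expanding zigzag that ends at the origin:
\[
Q_k(\tau):=-\sum_{l\ge k}\ell_l(\tau)a_l,\qquad P_{k,i}(\tau):=Q_k(\tau)-i\varphi\,\ell_k(\tau)a_{k+1}.
\]
The \emph{gate directions} are $e_{k,i}:=e_k-i\varphi e_{k+1}$. They depend only on $i$ and the parity of $k$. Together with the \emph{axis directions} $c_1:=(1,0)$ and $c_2:=(0,1)$, they form a set $\calD$ of $2M+2$ vectors.

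For each $d\in\calD$ we group the clusters into \emph{blocks}. Whenever $d=e_{k,i}$, cluster $(k,i)$ and the whole of level $k+1$ form one block, called \emph{gate} $(k,i)$. Its two parts have masses $m_k$ and $Mm_{k+1}=4m_k$. Every other cluster is a block by itself.

\begin{lemma}[\bf Nominal order]\label{lem:order}
For each $d\in\calD$, the heights $d^\top P_{j,i}(\tau)$ put the blocks in an order that does not depend on $\tau$. Centers in different blocks differ in height by at least $\varphi\ell_j$, where $j$ is the smaller of their levels. Moreover, $\|P_{j,i}\|\le3\ell_j$ and $d^\top P_{j,i}\le-\ell_{j+1}$. The nominal mass above gate $(k,i)$ is $G_{k,i}:=S_{k+2}+(i-1)m_k$.
\end{lemma}

\begin{proof}
The norm bound follows by summing a geometric series. In an axis direction, lighter levels lie above heavier ones, and the clusters of a level descend as $i$ grows. For $d=e_{k,i}$ we have $d^\top a_k=-3i\varphi$ and $d^\top a_{k+1}=3$. Hence
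\begin{equation}\label{eq:heights}
d^\top(P_{j,i'}-Q_{k+1})\
\begin{cases}
=3\varphi(i-i')\ell_k,&j=k,\\
=3ii'\varphi^2\ell_{k+1},&j=k+1,\\
\ge(3-O(\varphi))\ell_{k+1},&j\ge k+2.
\end{cases}
\end{equation}
The last bound also holds with the origin in place of $P_{j,i'}$. Applying \eqref{eq:heights} for every $k$ of the given parity proves the claims when $\varphi$ is small.
\end{proof}

Stacking the nominal masses in this order gives each block a \emph{nominal interval} of ranks. We next define a continuous nonincreasing profile $f_d$, with $f_d(0)=0$, for each $d\in\calD$. The target will be built so that a particle of rank $u$ in direction $d$ receives the velocity $f_d(u)d$, up to a common drift and a small error.

For a gate direction $d$, the profile is constant except for one ramp in each gate. In gate $(k,i)$, it drops linearly by $v_k$ over an interval of length $\eps m_k$. The ramp begins at $G_{k,i}+4m_k$ if $k$ is even, and at $G_{k,i}+m_k$ if $k$ is odd. To treat both parities together, put
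\[
\tilde e_k:=(-1)^ke_k,\qquad\tilde e_{k,i}:=(-1)^ke_{k,i},\qquad\tilde a_k:=(-1)^{k-1}a_k/3 .
\]
Then
\begin{equation}\label{eq:products}
\tilde e_k^\top\tilde e_k=5,\qquad\tilde e_{k-1}^\top\tilde e_k=4,\qquad\tilde e_k^\top\tilde a_k=0,\qquad\tilde e_{k-1}^\top\tilde a_k=1 .
\end{equation}
Define the \emph{place} of a rank $u$ in gate $(k,i)$ as $u-G_{k,i}$ for even $k$, and as $G_{k,i}+5m_k-u$ for odd $k$. Thus places are counted from the top of the gate in direction $\tilde e_{k,i}$. On the nominal interval of the gate,
\[
f_d(u)d=\text{const}+v_kA_{k,i}(u)\tilde e_{k,i},
\]
where the \emph{activation} $A_{k,i}$ takes values in $[0,1]$. We extend it by constants outside that interval, so that
\begin{equation}\label{eq:activation}
A_{k,i}=1\text{ at places}\le(4-\eps)m_k,\qquad A_{k,i}=0\text{ at places}\ge(4+\eps)m_k .
\end{equation}

Consider a particle of cluster $(k,i)$ whose ranks lie in the nominal intervals of its blocks. Suppose that it has activation $0$ in gate $(k,i)$ and activation $1$ in all gates $(k-1,i')$. Let $D_{k,i}=O(v_k)$ be the resulting sum of $f_d\,d$ over the gate directions. On the nominal interval of cluster $(k,i)$ in the axis directions, set
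\[
(f_{c_1},f_{c_2}):=\dot P_{k,i}-4v_k\tilde a_k-D_{k,i},
\]
except on an initial ramp of length $\eps m_k$, where we interpolate linearly from the preceding value. Both coordinates drop across this ramp by at least $\varphi Lv_k-O(v_k)>0$, so these profiles are nonincreasing. For every $d\in\calD$,
\begin{equation}\label{eq:profile}
C^{-1}Vu^\beta\le|f_d(u)|\le CVu^\beta,\qquad|f_d'(u)|\le C\eps^{-1}Vu^{\beta-1}.
\end{equation}
For gate directions, we have the stronger bound $f_d(u)=O(Vu^\beta)$.

\subsection{The endpoint laws}

Fix smooth compactly supported probability densities $\rho_0^\circ,\rho_1^\circ$. Such pairs are dense, so it suffices to construct examples arbitrarily close to them. The target is a polytope with one thin spike for each $d\in\calD$. The distribution of mass along the spike encodes $f_d$.

\begin{lemma}[\bf Realization of the profiles]\label{lem:target}
For every $V\ge1/\eps$, there is an absolutely continuous $\rho_1\in\calT_\alpha$ with connected support, within any prescribed $W_2$-distance of $\rho_1^\circ$, with the following property. There are open \emph{windows} $\calW_d\subset\calS^{n-1}$ of diameter at most $\eps$ containing $d/\|d\|$, a vector $\bar w$, and $u_0>0$ such that
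\begin{equation}\label{eq:realization}
\Big\|w[\mu](x)-w_0[\mu](x)-\bar w-\sum_{d\in\calD}\big\langle f_d(U_\theta^\mu(x))\big\rangle_d\,d\Big\|\le C\eps Vu^\beta
\end{equation}
whenever $U_\theta^\mu(x)\le u\le u_0$ on all windows. Here $\langle\cdot\rangle_d$ is the average over $\theta\in\calW_d$. The field $w_0[\mu]$ satisfies
\begin{equation}\label{eq:background}
\|w_0[\mu](x)-w_0[\mu](y)\|\le C_0\int\min\Big\{1,\frac{\|x-y\|}{\|x-z\|}\Big\}\mu(\rmd z),
\end{equation}
and $w[\mu]$, $w_0[\mu]$, $\bar w$ are bounded by $C_0$, where $C_0$ does not depend on $V$ or $\mu$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:target}.
\end{proof}

Every window direction has inner product at least $1/4$ with $(1,1)$. Equation~\eqref{eq:reduced} commutes with translations of the initial law. We may therefore assume that $\theta^\top x\le-2$ on the support of $\rho_0^\circ$, for all window directions $\theta$.

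Let $b_{k,i}^\pm$ be rescaled copies of one smooth probability density, supported in the balls of radius $\eps r_k$ about $P_{k,i}(0)\pm r_k\tilde a_k$. Define
\begin{equation}\label{eq:source}
\rho_0:=(1-S_{k_0})\rho_0^\circ+\sum_{k\ge k_0}\sum_{i=1}^Mm_k\big((1-\eps)b_{k,i}^++\eps b_{k,i}^-\big).
\end{equation}
The $L^p$ norm, or the $C^j$ norm, of the $k$th term is at most a fixed multiple of $m_kr_k^{-s}=V^{-s}(10^sR^{s\beta-1})^k$. This is summable by \eqref{eq:R}. Also, $\rho_0\to\rho_0^\circ$ in $W_2$ as $k_0\to\infty$.

A sample from $\rho_0$ is labeled by the term of \eqref{eq:source} from which it is drawn. It is a \emph{background} particle if it comes from $\rho_0^\circ$, and an \emph{advanced} particle if it comes from some $b_{k,i}^-$. Advanced particles start as if their level had already fired. Each particle has mass $1/N$.

\begin{definition}[\bf Seeded configuration]\label{def:seed}
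A labeled sample of $N$ distinct points is \emph{seeded at level $\bar k$} if $1/N\le\eps m_{\bar k}$ and the following hold.
\begin{enumerate}
\item Each cluster of level $k_0,\dots,\bar k+1$, and the union of the levels $\ge\bar k+2$, has its nominal mass up to a relative error $\eps$.
\item In each level $k<\bar k$, the advanced particles have mass at most $2\eps Mm_k$.
\item All particles of level $\bar k$ are advanced.
\end{enumerate}
\end{definition}

\subsection{Estimates for the particle flow}

Fix any solution of \eqref{eq:particles} from a configuration seeded at level $\bar k$, and let $\mu_\tau$ be its empirical law. Choose a particle $z_*$ of level $\bar k$. We measure positions in the frame that starts at the origin and moves with velocity $\bar w+w_0[\mu_\tau](z_*)$.

\begin{lemma}[\bf Speed bounds]\label{lem:speed}
There is an integer $k_1$, depending only on $R,\beta,\varphi$, with $10^{k_1}\ge3L$ and the following property. Let $k_0\le k\le\bar k$ and $\tau\le\tau_{k+k_1}$. Then the background particles lie below all others in every window. A particle $z$ of level $j$, with $j':=\min\{j,k\}$, has rank at most $Cm_{j'}$ in every window, and
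\begin{equation}\label{eq:speed}
\|z(\tau)-z(0)\|\le r_{j'},\qquad
\Big\|\dot z-\sum_{d\in\calD}\big\langle f_d(U_\theta^{\mu_\tau}(z))\big\rangle_d\,d\Big\|\le C\eps v_{j'}.
\end{equation}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:speed}.
\end{proof}

For a particle $z$ of cluster $(j,i)$, define its deviation and two coordinates by
\[
\xi:=z-P_{j,i},\qquad I:=\tilde e_j^\top\xi,\qquad J:=\tilde e_{j-1}^\top\xi .
\]
Let $\chi\in[0,1]$ be its activation in gate $(j,i)$, averaged over the window. Let $1-\chi'_{i'}$ be its averaged activation in gate $(j-1,i')$, and put $\chi':=\sum_{i'}\chi'_{i'}$. Suppose that its ranks lie in the nominal intervals of its blocks and avoid the axis ramps. Then, by the choice of the profiles, the sum in \eqref{eq:speed} equals
\begin{equation}\label{eq:ideal}
\dot P_{j,i}-4v_j\tilde a_j+v_j\chi\,\tilde e_{j,i}-v_{j-1}\sum_{i'}\chi'_{i'}\,\tilde e_{j-1,i'} .
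\end{equation}

Particles on the ramps may stray far from their clusters and change the ranks of others. The next lemma shows that they affect little mass. Set $k_*:=k_0+k_1+2$. At \emph{stage $k$}, we merge the levels $\ge k+2$ into one top block. In the directions $e_{k+1,i}$, we add level $k+1$ to this block.

\begin{lemma}[\bf Confinement]\label{lem:confine}
Let $k_*\le k\le\bar k$. After discarding particles of total mass at most $C\eps m_k$, the following hold for all $\tau\le\tau_{k-2}$.
\begin{enumerate}
\item In every window, particles in different blocks of stage $k$ are in the nominal order.
\item Particles of level $j\in\{k-2,k-1,k\}$ satisfy
\begin{align}
I(\tau)&=\int_0^\tau\big(5v_j\chi-4v_{j-1}\chi'\big)+O(\sqrt\varphi\,r_k),\label{eq:I}\\
J(\tau)&=\pm r_j-\int_0^\tau\big(4v_j(1-\chi)+5v_{j-1}\chi'\big)+O(\sqrt\varphi\,r_k),\label{eq:J}
\end{align}
with the minus sign for advanced particles.
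\item Let $j\in\{k-2,k-1\}$, $d=e_{j,i}$, and $\theta\in\calW_d$. For $z$ in level $j+1$ and $z'$ in cluster $(j,i)$,
\begin{equation}\label{eq:compare}
(-1)^j\|d\|\,\theta^\top(z-z')=J(z)-I(z')+O(\sqrt\varphi\,r_k).
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
See Appendix~\ref{app:confine}.
\end{proof}

We take $\varphi$ so small that the three error terms are at most $r_k/100$. Say that level $k$ \emph{fires} if its particles with $J(\tau_k)\le-r_k/2$ have mass at least $Mm_k/2=2m_{k-1}$.

\begin{proposition}[\bf Alternation]\label{prop:alternation}
Let $\bar k\ge k_*$. Level $\bar k$ fires. If level $k$ fires and $k_*\le k\le\bar k$, then level $k-2$ fires. In that case, outside a set of mass $C\eps m_k$ and for all $\tau\le\tau_{k-2}$,
\begin{equation}\label{eq:quiet}
I\ge-\frac{r_k}{10}\ \text{ and }\ J\ge\frac{r_{k-1}}2\ \text{ on level }k-1,\qquad I\le\frac{r_k}{10}\ \text{ on level }k-2 .
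\end{equation}
\end{proposition}

\begin{proof}
The integrand in \eqref{eq:J} is nonnegative, and all particles of level $\bar k$ are advanced. Hence that level fires.

Suppose that level $k$ fires. Discard the exceptional particles of Lemma~\ref{lem:confine} and the advanced particles of levels $k-1$ and $k-2$. Their total mass is at most $C\eps m_k$. Consider a gate $(j,i)$ with $j\in\{k-2,k-1\}$ and a direction $\theta$ in its window. By part 1 of that lemma, the place of a remaining member of the gate is, up to $C\eps m_k$, the remaining mass of the gate above it in direction $(-1)^j\theta$.

Define $\Gamma(\tau):=\int_0^\tau\chi'$ on level $k-1$ and $\Gamma(\tau):=\int_0^\tau\chi$ on level $k-2$. Call a remaining particle of these levels \emph{quiet} at time $\tau$ if $\Gamma(\tau)\le\gamma:=r_k/(100v_{k-2})$.

\emph{Quiet particles satisfy \eqref{eq:quiet}.} The two bounds on $I$ follow from \eqref{eq:I}. By \eqref{eq:J}, a mass of at least $2m_{k-1}-C\eps m_k$ in level $k$ satisfies $J\le-0.4r_k$ throughout $[\tau_k,\tau_{k-2}]$. By \eqref{eq:compare}, a quiet particle of cluster $(k-1,i)$ precedes this mass in gate $(k-1,i)$ at these times. The gate has nominal mass $5m_{k-1}$, so the place of the particle is at most $3m_{k-1}+C\eps m_k$. By \eqref{eq:activation}, it has $\chi=1$ from time $\tau_k$ for as long as it is quiet. Then \eqref{eq:J} gives
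\[
J\ge r_{k-1}-4v_{k-1}\tau_k-5v_{k-2}\gamma-\frac{r_k}{100}=0.6r_{k-1}-0.06r_k\ge\frac{r_{k-1}}2 .
\]

\emph{Almost all particles stay quiet.} Let $B(\tau)$ be the mass of the remaining particles in levels $k-1$ and $k-2$ that are not quiet. Fix a gate $(k-2,i)$ and a direction in its window. By \eqref{eq:compare} and \eqref{eq:quiet}, the quiet particles of level $k-1$ precede those of cluster $(k-2,i)$. The former therefore have places at most $4m_{k-2}+B+C\eps m_k$. The latter have places at least $4m_{k-2}-B-C\eps m_k$.

For almost every direction the ranks are distinct and spaced by $1/N\le\eps m_k$. By \eqref{eq:activation}, apart from a mass $C(B+\eps m_k)$, the former particles have activation $1$ and the latter have activation $0$. Let $\bar\Gamma$ be the sum of $\Gamma/N$ over the remaining particles of the two levels. Averaging over the windows and summing over the gates gives
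\[
\dot{\bar\Gamma}\le C(B+\eps m_k),\qquad B\le\bar\Gamma/\gamma .
\]
Since $\bar\Gamma(0)=0$ and $\tau_{k-2}/\gamma=O(1)$, Gronwall's inequality yields $B(\tau_{k-2})\le C\eps m_k$. This proves \eqref{eq:quiet}.

Finally, by \eqref{eq:J}, a particle of level $k-2$ that is quiet at time $\tau_{k-2}$ satisfies
\[
J(\tau_{k-2})\le r_{k-2}-4r_{k-2}+4v_{k-2}\gamma+\frac{r_k}{100}\le-r_{k-2}.
\]
Hence level $k-2$ fires when $\eps$ is small.
\end{proof}

The proposition assumes only that half of level $k$ has crossed, and it concludes that almost all of level $k-2$ crosses. For this reason errors do not accumulate along the chain, and one value of $\eps$ serves for all levels.

\subsection{Proof of Theorem~\ref{thm:negative}}

Property 1 and the density of the examples follow from Lemma~\ref{lem:target} and \eqref{eq:source}.

\emph{Both parities are sampled.} Fix a large number $N_0\ge1/\eps$ and a parity. For large $N$, choose $\bar k\ge k_*$ of that parity with $N_0\le Nm_{\bar k}<R^2N_0$. By Chebyshev's inequality, the first two conditions of Definition~\ref{def:seed} fail with probability at most
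\[
\sum_{k\le\bar k+2}\frac{C}{\eps^2Nm_k}\le\frac{C}{\eps^2N_0}\le\frac12 .
\]
When they hold, level $\bar k$ contains at most $2MR^2N_0$ particles. Given all other labels, these particles are advanced independently, each with probability $\eps$. So the sample is seeded at level $\bar k$ with probability at least
\[
c:=\tfrac12\,\eps^{2MR^2N_0},
\]
which does not depend on $N$.

\emph{The law records the parity.} Given a law $\mu$, cut it by hyperplanes orthogonal to $c_1$, splitting any mass on a cut proportionally. Let $\mu'$ and $\mu''$ be the normalized slabs that occupy the rank intervals $[S_{k_*+1},S_{k_*}]$ and $[S_{k_*},S_{k_*}+m_{k_*-1}]$. Define
\[
\Theta(\mu):=(\mu'\otimes\mu'')\big\{(z,z')\ \big|\ \tilde e_{k_*-1,1}^\top(z-z')>0\big\}.
\]
This functional is invariant under translations and dilations, so it does not depend on the moving frame. It is narrowly continuous at every absolutely continuous law, because such a law gives no mass to hyperplanes.

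Consider a solution of \eqref{eq:particles} from a seeded configuration, at time $\tau_{k_*}$. By Lemma~\ref{lem:confine}, the two slabs coincide with level $k_*$ and cluster $(k_*-1,1)$, up to mass $C\eps m_{k_*}$. If $\bar k-k_*$ is even, Proposition~\ref{prop:alternation} shows that level $k_*$ fires. Then \eqref{eq:compare} and \eqref{eq:quiet}, with $k=k_*$, give
\[
\Theta(\mu_{\tau_{k_*}})\le\tfrac12+C\eps\le0.6 .
\]
If $\bar k-k_*$ is odd, then level $k_*+1$ fires. The same estimates with $k=k_*+1$ give
\[
\Theta(\mu_{\tau_{k_*}})\ge1-C\eps\ge0.9 .
\]

\emph{The limit $N\to\infty$.} Let $t_*$ correspond to the reduced time $\tau_{k_*}$, and return to the original variables. By Lemma~\ref{lem:basic}, the values at $t_*$ of all averaged sliced flows from $\rho_0$ form a compact set of absolutely continuous laws. Let $\calA_0$ and $\calA_1$ be its subsets on which $\Theta\le0.6$ and $\Theta\ge0.9$. They are compact and disjoint.

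Choose $\delta_N\to0$ such that the initial empirical law is within $\delta_N$ of $\rho_0$ with probability tending to one. Let $\Omega_{N,b}$ be the event that this holds and that the sample is seeded at the level $\bar k\equiv k_*+b\pmod 2$ chosen above. Then $\liminf_N\bbP(\Omega_{N,b})\ge c$. Take any sequence of solutions of \eqref{eq:particles} started in $\Omega_{N,b}$, with $N\to\infty$. By Lemma~\ref{lem:basic} and the continuity of $\Theta$, their laws at $t_*$ have a subsequence converging to an element of $\calA_b$. This proves property 2. It also shows that, for large $N$, every solution started in $\Omega_{N,b}$ is within $\delta/2$ of $\calA_b$ at time $t_*$.

\emph{The limit $h\searrow0$.} Fix $N$ and a configuration in $\Omega_{N,b}$. Up to time $t_*$ and for small $h$, the iterates of \eqref{eq:controller} stay in a fixed compact set of configurations of distinct points. On this set the mean drift is continuous, and the increments are bounded by a constant times $h$. By Doob's inequality, the sums of the centered increments tend to zero uniformly, in probability. The Arzel\`a--Ascoli theorem then shows that the distance from the interpolated path to the set of solutions of \eqref{eq:particles}, written in the original variables, tends to zero in probability. Integrating over $\Omega_{N,b}$ and using Fatou's lemma proves property 3. \qed

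\section{Conclusion}

For initial densities in $\calP_2(\bbR^n)\cap L^p$ and targets in $\calT_\alpha$, with $n\ge2$, the sliced closed loop is always uniquely determined exactly when $n(1-1/p)(1-\alpha)\ge1$. The same inequality decides whether the particle controller always has a deterministic limit. In particular, the exponents $n/(n-1)$ and $(n-1)/n$ of \cite{CS26} are the exact limits for uniqueness, and uniqueness still holds at both of them. Below the threshold, adding particles need not make the controller reproducible.

The targets in our examples have unbounded densities, and the separation and probability bounds are small constants. The results do not cover Gaussian targets, which belong to no class $\calT_\alpha$. We leave open whether the averaged sliced flow toward a Gaussian is unique for every bounded initial density with finite second moment.

\begin{thebibliography}{99}

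\bibitem{AGS} L.~Ambrosio, N.~Gigli, and G.~Savar\'e. \emph{Gradient Flows in Metric Spaces and in the Space of Probability Measures}. Birkh\"auser, second edition, 2008.

\bibitem{Bonnotte} N.~Bonnotte. \emph{Unidimensional and evolution methods for optimal transportation}. PhD thesis, Universit\'e Paris-Sud and Scuola Normale Superiore, 2013.

\bibitem{ChoiSeo} B.~Choi and G.~Seo. Smooth and stable spurious critical points of the sliced-Wasserstein loss. arXiv:2612.44910.

\bibitem{CS25} G.~Cozzi and F.~Santambrogio. Long-time asymptotics of the sliced-Wasserstein flow. \emph{SIAM J. Imaging Sci.}, 18(1):1--19, 2025.

\bibitem{CS26} G.~Cozzi and F.~Santambrogio. $\lambda$-geodesic convexity of the squared sliced-Wasserstein distance. arXiv:2610.20972, 2026.

\bibitem{DLG} C.~De~Lellis and V.~Giri. Smoothing does not give a selection principle for transport equations with bounded autonomous fields. \emph{Ann. Math. Qu\'ebec}, 46:27--39, 2022.

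\bibitem{Depauw} N.~Depauw. Non unicit\'e des solutions born\'ees pour un champ de vecteurs BV en dehors d'un hyperplan. \emph{C. R. Math. Acad. Sci. Paris}, 337:249--252, 2003.

\bibitem{ItoDong} K.~Ito and A.~Dong. Distribution steering via sliced optimal transport control. arXiv:2608.12828, 2026.

\bibitem{Li} S.~Li, C.~Moosm\"uller, and Y.~Wang. Measure transfer via stochastic slicing and matching. arXiv:2307.05705, 2023.

\bibitem{Liutkus} A.~Liutkus, U.~\c{S}im\c{s}ekli, S.~Majewski, A.~Durmus, and F.-R.~St\"oter. Sliced-Wasserstein flows: Nonparametric generative modeling via optimal transport and diffusions. In \emph{International Conference on Machine Learning}, pages 4104--4113, 2019.

\bibitem{Loeper} G.~Loeper. Uniqueness of the solution to the Vlasov--Poisson system with bounded density. \emph{J. Math. Pures Appl.}, 86:68--79, 2006.

\bibitem{Pitie} F.~Piti\'e, A.~C.~Kokaram, and R.~Dahyot. Automated colour grading using colour distribution transfer. \emph{Comput. Vis. Image Underst.}, 107:123--137, 2007.

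\bibitem{Thurin} G.~Thurin, C.~Boyer, and K.~Nadjahi. Convergence rates for distribution matching with sliced optimal transport. In \emph{Conference on Learning Theory}, pages 6156--6196, 2026.

\bibitem{Yudovich} V.~I.~Yudovich. Non-stationary flow of an ideal incompressible liquid. \emph{USSR Comput. Math. Math. Phys.}, 3:1407--1456, 1963.

\end{thebibliography}

\appendix

\section{Proofs in Sections~\ref{sec:prelim} and~\ref{sec:positive}}

\subsection{Proof of Lemma~\ref{lem:basic}}\label{app:basic}

We use the superposition principle \cite[Theorem~8.2.1]{AGS}: a narrowly continuous curve of probability measures that solves the continuity equation with a bounded Borel velocity is the law of a random integral curve of that velocity.

By \eqref{eq:monotone}, the distance between two integral curves is nondecreasing. Hence the initial point of a curve is a $1$-Lipschitz function $\Psi$ of its position at time $\tau$, which we extend to a $1$-Lipschitz map of $\bbR^n$. For compact $E$,
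\begin{equation}\label{eq:pullback}
\mu_\tau(E)\le\mu_0(\Psi(E)),
\end{equation}
and $\Psi(E)$ has no larger volume or diameter than $E$. If $\mu_0$ has a density, it follows that $\mu_\tau$ has one. It also follows that the largest mass of a set of given volume is no greater for $\mu_\tau$ than for $\mu_0$. The Hardy--Littlewood--P\'olya majorization inequality gives the bound on $L^p$ norms.

At a configuration of distinct points, the ranks are locally constant for almost every $\theta$. By dominated convergence, the right-hand side of \eqref{eq:particles} is continuous there. Peano's theorem gives a local solution. It is global because speeds are bounded and distances do not decrease. The chain rule shows that the empirical law solves \eqref{eq:reduced}.

For the last claim, let $\mu^j$ be the given solutions. Bounded speeds make these curves equi-Lipschitz in $W_2$, with uniformly integrable second moments on bounded time intervals. A subsequence therefore converges to a curve $\mu$. By \eqref{eq:pullback}, we have $\mu_\tau(B(x,r))\le\sup_y\rho_0(B(y,3r))$, so $\mu_\tau$ has no atoms. For fixed $x$ and almost every $\theta$, it then gives no mass to the hyperplane through $x$ normal to $\theta$. Consequently $x_j\to x$ implies $U^{\mu_\tau^j}_\theta(x_j)\to U_\theta^{\mu_\tau}(x)$ for almost every $\theta$. Since $q_\theta$ is continuous, $w[\mu_\tau^j]$ converges locally uniformly to the continuous field $w[\mu_\tau]$. We can thus pass to the limit in \eqref{eq:reduced}. \qed

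\subsection{Proof of Lemma~\ref{lem:stability}}\label{app:stability}

Since $\mu$ has a density, $U_\theta^\mu=H_\theta$ and $1-U_\theta^\mu=H_{-\theta}$. H\"older's inequality gives
\[
\mu(B(x,r))^\beta\le\min\{1,Cr^{n(1-1/p)\beta}\}.
\]
The first estimate, and its Lipschitz form in the strict case, now follow from \eqref{eq:quantile} and Lemma~\ref{lem:poisson}.

Let $\psi_\theta$ be the convex function with $\psi_\theta(0)=0$ and $\psi_\theta'(\theta^\top x)=q_\theta(U_\theta^\mu(x))$. Then $\psi(x):=\int\psi_\theta(\theta^\top x)\sigma(\rmd\theta)$ has gradient $w[\mu]$. The variable $X_\theta:=\psi_\theta'(\theta^\top X)$ has the same law as $Y_\theta$. For any square-integrable random vector $Z$, the Fenchel inequality and its equality case give
\begin{align*}
\bbE\big[Y_\theta\,\theta^\top(Y+Z)\big]
&\le\bbE\big[\psi_\theta(\theta^\top(Y+Z))\big]+\bbE\big[\psi_\theta^*(X_\theta)\big]\\
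&=\bbE\big[\psi_\theta(\theta^\top(Y+Z))-\psi_\theta(\theta^\top X)+X_\theta\,\theta^\top X\big].
\end{align*}
Optimality of the coupling gives $\bbE[Y_\theta\,\theta^\top Y]\ge\bbE[X_\theta\,\theta^\top Y]$. Subtract this inequality and integrate in $\theta$. With $\Delta:=Y+Z-X$, we obtain
\begin{align*}
\bbE\Big[\Big(\int Y_\theta\,\theta\,\sigma(\rmd\theta)-w[\mu](X)\Big)^\top Z\Big]
&\le\bbE\big[\psi(X+\Delta)-\psi(X)-\nabla\psi(X)^\top\Delta\big]\\
&\le C\,\bbE\,\omega(\|\Delta\|^2)\le C\omega\big(\|\Delta\|_{L^2}^2\big).
\end{align*}
For $\delta>\|Y-X\|_{L^2}$, take the supremum over $\|Z\|_{L^2}=\delta$. The left-hand side of \eqref{eq:stability} is then at most $C\omega(4\delta^2)/\delta\le C'\omega(\delta)$. Let $\delta\searrow\|Y-X\|_{L^2}$. The Lipschitz case is identical. \qed

\section{Proofs in Section~\ref{sec:negative}}\label{app:negative}

\subsection{Proof of Lemma~\ref{lem:target}}\label{app:target}

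\emph{The body.} Write $\hat d:=d/\|d\|$. Take a ball containing the support of $\rho_1^\circ$, and a bounded polytope $K$ circumscribed about it whose outer facet normals include every $\hat d$. Let $s_K$ be the support function of $K$. Let $y_d$ be the point of tangency with normal $\hat d$. It lies in the relative interior of its facet.

Choose independently a uniform vertex of $K$ and a uniform point of $K$, and then a uniform point on the segment between them. The resulting law is absolutely continuous and has support $K$. In any direction $\theta$, the segments that join a given point to a highest and a lowest vertex project onto the whole interval $[-s_K(-\theta),s_K(\theta)]$. Hence the projected densities are bounded below on these intervals, uniformly in $\theta$. Let $\nu$ be the mixture of $\rho_1^\circ$ with a small positive amount of this law.

\emph{The spikes.} Put $x_d:=y_d+\eta\hat d$ and
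\[
g_d(\theta):=\theta^\top x_d-s_K(\theta),\qquad\calW_d:=\{\theta\in\calS^{n-1}\mid g_d(\theta)>0\}.
\]
The only unit normal of $K$ at $y_d$ is $\hat d$, so $\calW_d$ shrinks to $\hat d$ as $\eta\to0$. Fix a small $\eta\le1/10$ for which the windows are disjoint and have diameter at most $\eps$. We also require each facet to contain the ball of radius $\eta$ about $y_d$ in its hyperplane. Define
\[
\pi_d(u):=u+\frac{\|d\|\,|f_d(u)|}{2\sigma(\calW_d)},
\]
and let $u_d\le\eta$ solve $\pi_d(u_d)=\eta$. Let $\nu_d$ be the measure of mass $u_d$ obtained as the image of
\[
(u,y)\mapsto x_d-\pi_d(u)\hat d+u^2y,
\]
where $u$ carries Lebesgue measure on $(0,u_d)$ and $y$ is uniformly distributed in the unit ball of $d^\perp$. It is absolutely continuous, because $\pi_d$ is locally bi-Lipschitz on $(0,u_d)$. Its support is connected, meets $K$, and lies in the convex hull of $K$ and $x_d$. Set
\[
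\rho_1:=\Big(1-\sum_du_d\Big)\nu+\sum_d\nu_d .
\]
The spikes have total mass at most $(2M+2)\eta$, so $\rho_1$ is as close to $\rho_1^\circ$ as we wish.

\emph{The target condition.} On $[-s_K(-\theta),s_K(\theta)]$ the projected density is bounded below. There is mass above this interval only if $\theta$ lies in some $\calW_d$, and that mass comes from $\nu_d$. For fixed $y$, the depth below the tip is
\[
\Delta_y(u):=\pi_d(u)\,\theta^\top\hat d-u^2\theta^\top y .
\]
Since $\pi_d'\ge1$, we have $\pi_d'/4\le\Delta_y'\le2\pi_d'$. By \eqref{eq:profile}, $\Delta_y(u)\asymp u^\beta$ and $\Delta_y'(u)\lesssim u^{\beta-1}$, with constants independent of $\theta$ and $y$. Each of these curves ends in $K$. For $0<a<g_d(\theta)$, the mass at depth less than $a$ is therefore $\bbE_y\Delta_y^{-1}(a)\asymp a^{1/\beta}$. Its derivative in $a$ is at least a constant times $a^{(1-\beta)/\beta}=(a^{1/\beta})^\alpha$. The lower tail is the upper tail for $-\theta$. Thus $\rho_1\in\calT_\alpha$.

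\emph{The velocity.} Let $q_\theta^0$ be $q_\theta$ truncated to $[-s_K(-\theta),s_K(\theta)]$, and define $w_0[\mu]$ with $q_\theta^0$ in place of $q_\theta$. By the lower bound on the projected densities, $q_\theta^0$ is Lipschitz, uniformly in $\theta$ and $V$. The directions in which a point $z$ lies between $x$ and $y$ have measure $\angle(x-z,y-z)/\pi\le\min\{1,\|x-y\|/\|x-z\|\}$. This proves \eqref{eq:background}.

Since $U_{-\theta}^\mu=1-U_\theta^\mu$ and $q_{-\theta}(1-u)=-q_\theta(u)$,
\[
w[\mu](x)=w_0[\mu](x)+2\sum_d\int_{\calW_d}\big(q_\theta(U_\theta^\mu(x))-s_K(\theta)\big)_+\theta\,\sigma(\rmd\theta).
\]
A quantile of a mixture lies between the extreme quantiles of its components. Each $\Delta_y$ is increasing, so for $\theta\in\calW_d$ and $u\le u_d$,
\[
\Big|\big(q_\theta(u)-s_K(\theta)\big)_+-g_d(\theta)+\min\{g_d(\theta),\pi_d(u)\theta^\top\hat d\}\Big|\le u^2 .
\]
Set $\bar w:=2\sum_d\int_{\calW_d}g_d(\theta)\theta\,\sigma(\rmd\theta)$. Choose $u_0\le\min_du_d$ so small that $g_d\ge\pi_d(u_0)$ on all but a fraction $\eps$ of each window.

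Suppose that $U_\theta^\mu(x)\le u\le u_0$ on the windows. Since $\|\theta-\hat d\|\le\eps$ on $\calW_d$, the contribution of this window to $w-w_0-\bar w$ is
\[
-2\sigma(\calW_d)\big\langle\pi_d(U_\theta^\mu(x))\big\rangle_d\,\hat d,
\]
up to an error $C\eps\,\sigma(\calW_d)\pi_d(u)+2u^2$. The displayed vector is within $2u$ of $\langle f_d(U_\theta^\mu(x))\rangle_d\,d$. Now \eqref{eq:profile} and $u\le\eps Vu^\beta$ give \eqref{eq:realization}. \qed

\subsection{Proof of Lemma~\ref{lem:speed}}\label{app:speed}

All speeds in the moving frame are at most $3C_0$. For large $k_0$, the background particles therefore satisfy $\theta^\top z\le-1$ in all windows up to time $\tau_{k_0}$. By Lemma~\ref{lem:order}, a particle of level $l$ initially satisfies $\|z\|\le Cr_l$, and $\theta^\top z\le-2r_l$ in all windows.

Consider the largest initial subinterval of $[0,\tau_{k+k_1}]$ on which the displacement bound in \eqref{eq:speed} holds for all particles of all levels. On it, a particle $z$ of level $j$ satisfies $\|z\|\le Cr_{j'}$. Particles of level $l\le k$ have height at most $-r_l$ in all windows. Thus only the levels $l\ge j'-C$ can contain particles above $z$, and the rank of $z$ is at most $Cm_{j'}$. For large $k_0$ this is at most $u_0$, so \eqref{eq:realization} applies with error $C\eps v_{j'}$.

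We also have $\|z-z_*\|\le Cr_{j'}$. Particles of level $l<j'-C$ are at distance at least $r_l/2$ from $z$, and background particles are at distance at least $1/2$. By \eqref{eq:background},
\[
\|w_0[\mu_\tau](z)-w_0[\mu_\tau](z_*)\|
\le CC_0\Big(\sum_{l=k_0}^{j'}m_l\frac{r_{j'}}{r_l}+r_{j'}\Big)
\le CC_0\Big(\frac1V+\tau_{k_0}\Big)v_{j'} .
\]
Here we used $m_lr_{j'}/r_l\le m_{j'}^\beta10^{l-j'}$. The right-hand side is at most $\eps v_{j'}$ when $V$ and $k_0$ are large. This proves the velocity estimate on the subinterval.

By \eqref{eq:profile}, it follows that $\|\dot z\|\le Cv_{j'}$. The displacement is then at most $Cv_{j'}\tau_{k+k_1}\le C10^{-k_1}r_{j'}$. For large $k_1$ this is at most $r_{j'}/2$. There are finitely many particles, so by continuity the subinterval is all of $[0,\tau_{k+k_1}]$. \qed

\subsection{Proof of Lemma~\ref{lem:confine}}\label{app:confine}

Apply Lemma~\ref{lem:speed} with $k':=k-2-k_1\ge k_0$ in place of $k$. On $[0,\tau_{k-2}]$, a particle of level $j\le k'$ satisfies
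\[
\|\xi\|\le2r_j+3Lv_j\tau_{k-2}\le3r_j .
\]
Call the particles of level greater than $k'$ \emph{active}. Their total mass and their ranks in the windows are at most $Cm_k$. They satisfy the velocity estimate in \eqref{eq:speed} with error $C\eps v_k$.

For each block of stage $k$, define its \emph{core} as its nominal interval, with the initial ramp removed if the block is a single cluster in an axis direction. Define the \emph{ideal velocity} of an active particle as the sum in \eqref{eq:speed}, with each rank replaced by the nearest point of the core of its block. This replacement does not change $\chi$ or $\chi'$ for levels $j\le k$, and for these levels the ideal velocity is \eqref{eq:ideal}. For level $k+1$ it is $\dot P_{k+1,i}+O(v_k)$. For the levels $\ge k+2$, by \eqref{eq:R}, its norm is at most
\[
3Lv_{k+2}+O(v_k)\le Lv_{k+1}/20 .
\]

Let $E(\tau)$ be the integral over $[0,\tau]$ of the distance between the actual and ideal velocities. Call an active particle \emph{lost} at time $\tau$ if $E(\tau)>\varphi r_k$, and let $B(\tau)$ be the lost mass. Particles that are not lost satisfy
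\begin{equation}\label{eq:tube}
\|\xi\|=O(\ell_j/L)\quad\text{for levels }j\le k+1,\qquad\|z\|\le\ell_{k+1}/10\quad\text{for levels}\ge k+2 .
\end{equation}
The radii $O(\ell_j/L)=O(\varphi^{3/2}\ell_j)$ are much smaller than the gaps $\varphi\ell_j$ of Lemma~\ref{lem:order}. So are the errors $C\eps\ell_j$ caused by the width of a window. The top block is separated from all others by the last line of \eqref{eq:heights}, applied to the origin, and in the axis directions by $d^\top P_{j,i}\le-\ell_j$. Hence the particles that are not lost are in the nominal order of their blocks, in every window.

It follows that the rank of an active particle that is not lost lies within $B+C\eps m_k$ of its core. At most $C$ blocks contain active particles. For almost every direction, the ranks are distinct and spaced by $1/N\le\eps m_k$. Thus, in almost every window direction, the active particles with rank outside their core have mass at most $C(B+\eps m_k)$. For each of them, the replacement changes $f_d$ by at most $Cv_k$. Let $\bar E$ be the sum of $E/N$ over the active particles. Then
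\[
\dot{\bar E}\le Cv_k(B+\eps m_k),\qquad B\le\frac{\bar E}{\varphi r_k}.
\]
Since $\bar E(0)=0$ and $v_k\tau_{k-2}=100r_k$, Gronwall's inequality gives $B(\tau_{k-2})\le C\eps m_k$. We discard the particles that are lost at time $\tau_{k-2}$. This proves part 1.

For part 2, note that $\xi(0)=\pm r_j\tilde a_j+O(\eps r_j)$ and $\tilde e_{j,i}=\tilde e_j+O(\varphi)$. Integrate \eqref{eq:ideal}, use $E\le\varphi r_k$, and take inner products with $\tilde e_j$ and $\tilde e_{j-1}$. By \eqref{eq:products}, this gives \eqref{eq:I} and \eqref{eq:J}.

For part 3, replacing $\|d\|\theta$ by $d$ changes the left-hand side of \eqref{eq:compare} by at most $C\eps r_k\le\varphi r_k$. By \eqref{eq:heights}, the two centers contribute $O(\varphi^2\ell_{j+1})=O(\sqrt\varphi\,r_k)$. By \eqref{eq:tube}, the deviations $\xi,\xi'$ of the two particles contribute
\[
\tilde e_{j,i}^\top(\xi-\xi')=J(z)-I(z')+O(\varphi r_k).
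\]
Adding these three terms proves \eqref{eq:compare}. \qed

\end{document}
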